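# Differentiating Quantum Circuits to Every Order with the Fewest Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter-shift rules compute derivatives of a quantum circuit exactly from finitely many evaluations. We determine how many evaluations are needed, for any number of parameters and every order. If parameter $i$ occurs in $r_i$ Pauli rotations, the minimum for all derivatives of order at most $s$ is
$$\#\Big\{\gamma\in\mathbb Z^m:\ 0\le\gamma_i\le 2r_i,\ \ \sum_i\gamma_i-\max_i\gamma_i<s\Big\}.$$
An explicit shift rule attains this number. No procedure does better, even if it is adaptive and replaces each occurrence of a trainable gate by an arbitrary single-qubit unitary. The same number is the sharp threshold for estimating the derivatives at the shot-noise rate. These results follow from an exact formula for the tensor rank of the higher-order, qudit versions of the W-state differentiation gadget of ZX-calculus.

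## 1 Introduction

Parameter-shift rules [1, 2] are the standard way to differentiate a variational quantum circuit on hardware. They express a derivative as a fixed linear combination of values of the circuit at shifted parameters, and so give unbiased estimators. A basic cost of such a rule is the number of distinct circuits that it runs [3].

Wang, Yeung and Koch [4] showed that a ZX diagram is differentiated by attaching a W state to the occurrences of the parameter. They observed that shift rules arise from decompositions of this gadget into product states, and proposed this as a route to more general rules. From this viewpoint, the least possible cost of a shift rule is a question about tensor rank.

In this paper we answer that question for the Taylor polynomial of any order. We compute the rank of the space of all differentiation gadgets of order at most $s$, and show that it is attained by product states that are ordinary parameter shifts. In geometric terms, we find the rank of every osculating space of every Segre–Veronese embedding of $(\mathbb P^n)^m$.

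### Related Work

Mari, Bromley and Killoran [5] obtain higher derivatives by iterating the two-term rule. Wierichs, Izaac, Wang and Lin [3] and Kyriienko and Elfving [6] treat parameters with several frequencies, and [3] also gives a cheaper "diagonal" rule for the Hessian. Koch [7] used the W gadget to prove that the four-term rule of [8] is optimal. Theis [9] and Lai et al. [10] optimise the variance of a rule, which is a different cost. To our knowledge, the minimum number of circuits was not known for the gradient and Hessian together, or for any higher order.

A single mixed derivative in distinct parameters corresponds to a tensor product of W states. The rank of such products is studied in [11, 12, 13, 14]. Our object is the whole space of derivatives, where the difficulty is that evaluations can be shared between them.

Our lower bound adds up dimension increments, in the spirit of the Hilbert function argument of Carlini, Catalisano and Geramita [15] and the inequality between unfoldings of Wang and Seigal [16]. Each increment plays the role of the count of Jordan blocks in Ja'Ja's theorem on matrix pencils [17]. Recovering multivariate derivatives from lines through a point is an idea of Griewank, Utke and Walther [18]. The new part of our construction is a special position for these lines that meets the lower bound exactly. Generic lines do not suffice (Example 15).

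### Summary of results

1. The exact rank of the space of differentiation gadgets, for every order and leg dimension. It is the same over $\mathbb R$ and $\mathbb C$, with or without symmetry constraints. (Theorem 3, proved as Theorems 7 and 13)
2. Optimal shift rules of every order, both for Pauli rotations and for general single-qubit gates. (Theorem 17)
3. A sharp threshold on the number of distinct circuits needed for error $O(M^{-1/2})$ with $M$ shots. (Theorem 19)
4. Optimality of the gradient-and-Hessian rule of [3]. (Section 5.3)

**Note:** The interpolation result used in Section 4 is proved in Appendix A. Two proofs from Section 5 are in Appendix B.

## 2 Differentiation gadgets

We work directly with the tensors that the gadgets denote, so no rewrite rules are needed. Fix integers $n,m,s\ge1$ and a vector $d=(d_1,\dots,d_m)$ of positive integers.

### 2.1 Notation

Let $\mathbb N=\{0,1,\dots\}$. For a vector $\alpha$ over $\mathbb N$, write $|\alpha|=\sum_i\alpha_i$ and $\operatorname{supp}\alpha=\{i:\alpha_i>0\}$. Inequalities between vectors are entrywise, and $\varepsilon_i$ is the $i$-th unit vector.

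The *cells* of $\alpha$ are the pairs $(c,i)$ with $1\le c\le\alpha_i$, and $i$ is the *column* of the cell. Pairs are always ordered first by $c$ and then by $i$. Any initial segment of the cells of $\alpha$ is the set of cells of a vector $a\le\alpha$.

We use $m$ blocks of variables $z=(z_1,\dots,z_m)$, with $z_i=(z_{i,1},\dots,z_{i,n})$. A monomial has *type* $\alpha$ if it has degree $\alpha_i$ in block $i$. Its *support* is then $\operatorname{supp}\alpha$. The number of monomials of type $\alpha$ is
$$g(\alpha)=\prod_i\binom{\alpha_i+n-1}{n-1}.$$
For $n=1$ we have $g=1$.

### 2.2 Jet spaces

Let $E=\mathbb C^{n+1}$ have basis $|0\rangle,\dots,|n\rangle$, and put $v(y)=|0\rangle+\sum_{l=1}^n y_l|l\rangle$. For $a\in\mathbb N^m$, take one leg $E$ for each cell of $a$ and expand in monomials $\kappa$:
$$\Phi_a(z)=\bigotimes_{(c,i)\text{ cell of }a}v(z_i)=\sum_\kappa \kappa(z)\,D^a_\kappa .$$
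Each computational basis state occurs in exactly one $D^a_\kappa$. Moreover, $D^a_\kappa\neq0$ exactly when $\kappa$ has type at most $a$.

For $n=1$, the tensor $D^a_{z_i}$ is the W state on column $i$, with $|0\rangle$ on all other legs. This is the gadget of [4], up to a change of basis on each leg. Monomials of higher degree give tensor products of Dicke states.

**Definition 1.** The *jet space* is $J^a_s=\operatorname{span}\{D^a_\kappa:\deg\kappa\le s\}$. Its *rank* $\operatorname{rk}J^a_s$ is the least number of product vectors whose span contains it.

The factors of these product vectors are arbitrary, and need not agree within a column. Equivalently, $\operatorname{rk}J_s^a$ is the tensor rank of $\sum_{\deg\kappa\le s}D^a_\kappa\otimes|\kappa\rangle$.

**Definition 2.** Let
$$\Lambda=\{\gamma\in\mathbb N^m:\gamma\le d,\ |\gamma|-\max_i\gamma_i<s\}.$$
For $\gamma\in\Lambda$, obtain $\hat\gamma$ by subtracting $\max(0,|\gamma|-s)$ from one largest entry. Put
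$$N=\sum_{\gamma\in\Lambda}g(\hat\gamma).$$

Since $g$ is symmetric, the choice of largest entry does not matter. For $n=1$ we have $N=|\Lambda|$.

**Theorem 3.** *We have $\operatorname{rk}J^d_s=N$. Moreover, $J_s^d$ is contained in the span of $N$ vectors $\Phi_d(z)$ with rational $z$.*

### 2.3 Useful lemmas

The first lemma is the product rule. For $n=1$ and $\deg\kappa\le1$, it is the recursion that defines the W spider.

**Lemma 4.** *Let $a'=a+\varepsilon_i$, and write the new leg last. Then*
$$D^{a'}_\kappa=D^a_\kappa\otimes|0\rangle+\sum_{l:\ z_{i,l}\mid\kappa}D^a_{\kappa/z_{i,l}}\otimes|l\rangle .$$

*Proof.* Compare coefficients in $\Phi_{a'}(z)=\Phi_a(z)\otimes v(z_i)$. ∎

For $0\ne\alpha\le d$, let $\lambda(\alpha)$ be the number of cells of $d$ that lie in a column of $\operatorname{supp}\alpha$ and come after all cells of $\alpha$.

**Lemma 5.**
$$N=\sum_{\alpha\le d,\ |\alpha|\le s}g(\alpha)+\sum_{\alpha\le d,\ |\alpha|=s}g(\alpha)\lambda(\alpha).$$

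*Proof.* The first sum accounts for the $\gamma\in\Lambda$ with $|\gamma|\le s$.

Suppose $\gamma\in\Lambda$ has $|\gamma|>s$ and last cell $(c,i)$, so that $c=\gamma_i$ is a largest entry. Replace this entry by $s-(|\gamma|-c)$, which lies between $1$ and $c-1$. The result $\alpha$ has $|\alpha|=s$ and $g(\alpha)=g(\hat\gamma)$, and $(c,i)$ is counted by $\lambda(\alpha)$.

Conversely, given $\alpha$ with $|\alpha|=s$ and a cell $(c,i)$ counted by $\lambda(\alpha)$, raise $\alpha_i$ to $c$. This gives an element of $\Lambda$ with last cell $(c,i)$. The two maps are inverse to each other. ∎

## 3 Bounding the rank from below

We reveal the legs of a decomposition one at a time and follow the dimension spanned by the partial products. The next lemma bounds the growth in one step. Its term $\dim K$ forces growth even after the dimension of the jet space itself has stopped growing.

Let $\pi:E\to E$ send $|0\rangle$ to $0$ and fix the other basis vectors. We also write $\pi$ for its action on the last leg of a tensor.

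**Lemma 6.** *Let $U\subseteq V\otimes E$ be spanned by vectors $v_k\otimes x_k$, where the $v_k$ span $V$. Let $J\subseteq U$ be a subspace, and let $L$ be the smallest subspace of $V$ with $\pi J\subseteq L\otimes E$. Let $K\subseteq L$ be a subspace with $K\otimes|0\rangle\subseteq J$. Then*
$$\dim U-\dim V\ \ge\ \dim\pi J-\dim L+\dim K .$$

*Proof.* Put
$$V_0=\{v\in V:v\otimes|0\rangle\in U\},\qquad V_1=\operatorname{span}\{v_k:\pi x_k\ne0\}.$$
Here, as throughout, the factors $x_k$ are nonzero. Each $v_k$ therefore lies in $V_0$ or $V_1$, so $V_0+V_1=V$. Since $\pi U\subseteq V_1\otimes E$, we have $L\subseteq V_1$ and hence $K\subseteq V_0\cap V_1$. Thus
$$\dim V_0+\dim V_1\ge\dim V+\dim K .$$

Among the $v_k$ with $\pi x_k\neq0$, choose $\dim V_1-\dim L$ that are independent modulo $L$. The corresponding vectors $v_k\otimes\pi x_k\in\pi U$ are independent modulo $L\otimes E$, which contains $\pi J$. Thus
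$$\dim\pi U\ge\dim\pi J+\dim V_1-\dim L .$$
Finally, $\dim U=\dim V_0+\dim\pi U$ by rank–nullity. Combining the three relations gives the claim. ∎

**Theorem 7.** $\operatorname{rk}J^d_s\ge N$.

*Proof.* Take nonzero product vectors whose span contains $J^d_s$. For an initial segment $a$ of the cells of $d$, let $U_a$ be the span of their partial products over the legs in $a$. In particular, $U_0=\mathbb C$. Applying $\langle0|$ to all later legs sends $D^d_\kappa$ to $D^a_\kappa$, so $J^a_s\subseteq U_a$.

Consider the step from $a$ to $a'=a+\varepsilon_i$ that adds the cell $(c,i)$. Apply Lemma 6 with $V=U_a$, $U=U_{a'}$ and $J=J^{a'}_s$. Lemma 4 gives three facts:

- The vector $\pi D^{a'}_\kappa$ is nonzero exactly when the type $\alpha$ of $\kappa$ satisfies $\alpha\le a'$ and $\alpha_i\ge1$. These nonzero vectors involve disjoint sets of basis states, so they are independent.
- We have $L=J^a_{s-1}$.
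- We may take $K$ to be the span of the $D^a_\kappa$ with $\deg\kappa\le s-1$ and no variable from block $i$.

It follows that
$$
\begin{aligned}
\dim U_{a'}-\dim U_a&\ge\sum_{\substack{\alpha\le a',\ \alpha_i\ge1\\|\alpha|\le s}}g(\alpha)-\sum_{\substack{\alpha\le a,\ \alpha_i\ge1\\|\alpha|\le s-1}}g(\alpha)\\
&=\sum_{\substack{\alpha\le a',\ \alpha_i=c\\|\alpha|\le s}}g(\alpha)+\sum_{\substack{\alpha\le a,\ \alpha_i\ge1\\|\alpha|=s}}g(\alpha).
\end{aligned}
$$
Now add these inequalities over all cells of $d$. In the last line, each nonzero $\alpha\le d$ with $|\alpha|\le s$ appears in the first sum once, at its last cell. Each $\alpha\le d$ with $|\alpha|=s$ appears in the second sum $\lambda(\alpha)$ times. Since $\dim U_0=1=g(0)$, Lemma 5 gives $\dim U_d\ge N$. ∎

## 4 Constructing optimal decompositions

We place the evaluation points on lines through the origin. The lines must detect every polynomial of degree at most $s$, while polynomials of higher degree should have few independent restrictions to them. High-degree terms become low-degree terms when we pass to reciprocal coordinates. We therefore want directions that are independent, but whose reciprocals are as dependent as possible.

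### 4.1 Reciprocal interpolation

Fix $j\ge1$, $e\in\mathbb N^j$ and $\sigma\in\mathbb N$. For $\beta\in\mathbb N^j$ put
$$\varphi_c(\beta)=\sum_i\min(\beta_i,c).$$
For $\beta\le e$, let $T(\beta)$ be the number of cells of $e$ up to and including the last cell of $\beta$, with $T(0)=0$.

**Definition 8.** A set $B\subseteq\{\beta\le e:|\beta|\le\sigma\}$ is *admissible* if it has the following closure property: if $\beta\in B$, $\beta'\le e$, $|\beta'|\le\sigma$ and $\varphi_c(\beta')\ge\varphi_c(\beta)$ for all $c\in\mathbb N$, then $\beta'\in B$.

**Proposition 9.** *For every admissible $B$ there is an explicit finite set $\Gamma\subset\mathbb Q_{>0}^j$ with the following properties.*

1. *For each $t\le\sigma$, the functions $w^{-\beta}$ with $\beta\in B$ and $|\beta|=t$ are linearly independent on $\Gamma$.*
2. *Let $h(\tau)$ be the dimension of the space of restrictions to $\Gamma$ of homogeneous polynomials of degree $\tau$ in $w$. Then*
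$$\sum_{\tau=0}^{|e|-\sigma-1}h(\tau)\le\sum_{\beta\in B,\ |\beta|=\sigma}\big(|e|-T(\beta)\big).$$

If $B$ is empty, then so is $\Gamma$.

### 4.2 General construction

Choose rational points $y^{(1)},y^{(2)},\dots\in(\mathbb Q^n)^m$ such that, whenever $|\alpha|\le s$, the only linear combination of monomials of type $\alpha$ that vanishes at the first $g(\alpha)$ points is zero. This asks for finitely many determinants to be nonzero. Each is a nonzero polynomial in the points, so such a choice exists. For $n=1$ only $y^{(1)}=(1,\dots,1)$ is needed.

Let $S\subseteq\{1,\dots,m\}$ have size $j$, where $1\le j\le s$. Identify $S$ with $\{1,\dots,j\}$ in increasing order, let $1_S$ be its indicator vector, and put
$$e=(d_i-1)_{i\in S},\qquad\sigma=s-j,\qquad B_{S,k}=\{\beta\le e:|\beta|\le\sigma,\ g(\beta+1_S)\ge k\}.$$
These sets are admissible. Indeed,
$$\log g(\beta+1_S)=j\log n+\sum_{c\ge1}\big(\varphi_c(\beta)-\varphi_{c-1}(\beta)\big)\log\frac{c+n}{c+1}.$$
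The logarithms in the sum are nonnegative and nonincreasing in $c$. Summation by parts therefore writes the sum as a nonnegative combination of the $\varphi_c(\beta)$. Let $\Gamma_{S,k}$ be the set given by Proposition 9.

**Definition 10.** For $k\ge1$ and $w\in\Gamma_{S,k}$, let $z(k,w)$ have blocks $y^{(k)}_i/w_i$ for $i\in S$, and zero blocks elsewhere. Let $C_S$ be the union of the real lines spanned by these points. Put $C_\emptyset=\{0\}$ and $C=\bigcup_{|S|\le s}C_S$.

Let $\mathcal P$ be the space of real polynomials of degree at most $d_i$ in block $i$, for every $i$.

**Lemma 11.** *Let $|S|\le s$, and let $f\in\mathcal P$ be homogeneous of degree $\tau\le s$. If $f$ vanishes on $C_{S'}$ for all $S'\subseteq S$, then $f$ has no monomial with support contained in $S$.*

*Proof.* We use induction on $|S|$. The case $S=\emptyset$ is immediate. By induction, no monomial of $f$ has support properly contained in $S$. Monomials with support not contained in $S$ vanish on $C_S$.

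Write $f_\beta$ for the part of $f$ of type $\beta+1_S$, where $\beta\le e$ and $|\beta|=\tau-j\le\sigma$. For every $k$ and every $w\in\Gamma_{S,k}$ we then have
$$\sum_\beta f_\beta(y^{(k)})\,w^{-\beta}=0 .$$

We show by induction on $k$ that all $f_\beta(y^{(k)})$ vanish. If $g(\beta+1_S)<k$, then $f_\beta$ already vanishes at the first $g(\beta+1_S)$ points, so $f_\beta=0$. The remaining $\beta$ lie in $B_{S,k}$, and their coefficients vanish by Proposition 9(1). The choice of the points $y^{(k)}$ now gives $f_\beta=0$ for every $\beta$. ∎

**Lemma 12.** *The space $\mathcal P|_C$ of restrictions to $C$ has dimension at most $N$.*

*Proof.* List the sets $S$ with $|S|\le s$ in order of size. Let $\mathcal P_S\subseteq\mathcal P$ consist of the polynomials that vanish on $C_{S'}$ for all earlier $S'$. Then
$$\dim\mathcal P|_C=\sum_S\dim\mathcal P_S|_{C_S}.$$
The empty set contributes $1$. Fix $S\ne\emptyset$. Each $C_{S'}$ is closed under scaling, so $\mathcal P_S$ is spanned by its homogeneous elements. We count these by degree.

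*Degrees $\tau\le s$.* By Lemma 11, such an element has no monomial with support properly contained in $S$. Its restriction to $C_S$ therefore involves only monomials with support exactly $S$. These degrees contribute at most
$$\sum_{\substack{\alpha\le d,\ \operatorname{supp}\alpha=S\\|\alpha|\le s}}g(\alpha).$$

*Degrees $\tau>s$.* The restriction of a homogeneous $f$ to $C_S$ is determined by its degree and the values $f(z(k,w))$. For fixed $k$, the function
$$w\mapsto f(z(k,w))\prod_{i\in S}w_i^{d_i}$$
is a homogeneous polynomial of degree $|e|+j-\tau\le|e|-\sigma-1$. It is zero if this degree is negative. By Proposition 9(2), these degrees contribute at most
$$\sum_k\ \sum_{\substack{\beta\in B_{S,k}\\|\beta|=\sigma}}\big(|e|-T(\beta)\big)=\sum_{\substack{\alpha\le d,\ \operatorname{supp}\alpha=S\\|\alpha|=s}}g(\alpha)\lambda(\alpha).$$
For the equality, put $\alpha=\beta+1_S$. Then $\beta$ lies in $B_{S,k}$ for exactly $g(\alpha)$ values of $k$. Also $|e|-T(\beta)=\lambda(\alpha)$, by the correspondence $(c,i)\mapsto(c+1,i)$ between cells.

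Sum over $S$ and apply Lemma 5. ∎

**Theorem 13.** *There are at most $N$ rational points $z\in C$ whose vectors $\Phi_d(z)$ span a real space containing every $D_\kappa^d$ with $\deg\kappa\le s$.*

*Proof.* Rational points are dense in $C$. By Lemma 12, we can choose at most $N$ of them such that any $f\in\mathcal P$ vanishing at these points vanishes on $C$.

Let $\ell$ be a real linear functional that vanishes on the chosen vectors $\Phi_d(z)$. Then
$$f=\ell\circ\Phi_d=\sum_\kappa\ell(D^d_\kappa)\,\kappa$$
lies in $\mathcal P$ and vanishes on $C$. So do its homogeneous parts. Lemma 11 gives $\ell(D^d_\kappa)=0$ whenever $\deg\kappa\le s$, and the claim follows by duality. ∎

Theorems 7 and 13 together prove Theorem 3.

### 4.3 Examples

**Example 14.** Let $n=1$ and all $d_i\ge2$. Counting the elements of $\Lambda$ by support gives
$$
N=\begin{cases}
1+|d| & s=1,\\[2pt]
1+m|d|-\binom m2 & s=2,\\[2pt]
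1+\binom{m+1}2|d|-4\binom m2-2\binom m3 & s=3.
\end{cases}
$$

**Example 15.** Let $n=1$, $d=(2,2,2)$ and $s=4$. Then $\dim\mathcal P=27$ and $N=26$. For $S=\{1,2,3\}$, the construction of Appendix A gives the three directions
$$\big(1,\tfrac14,\tfrac19\big),\qquad\big(\tfrac12,\tfrac15,\tfrac1{10}\big),\qquad\big(\tfrac13,\tfrac16,\tfrac1{11}\big).$$
They are independent, since they form a Cauchy matrix. Their reciprocals all satisfy $5w_1-8w_2+3w_3=0$. Hence
$$z_1z_2z_3\,(5z_2z_3-8z_1z_3+3z_1z_2)$$
vanishes on $C$. With three generic directions, no nonzero element of $\mathcal P$ would vanish on $C$, and the construction would use $27$ points.

## 5 Application: Quantum Machine Learning

### 5.1 Method

Consider a circuit with $m$ trainable single-qubit gates, where gate $i$ is applied $r_i\ge1$ times. All other gates, the input state and the observable are arbitrary and fixed. For a unit vector $q\in\mathbb R^4$, put
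$$Q(q)=q_0I-\mathrm i\,(q_1Z+q_2X+q_3Y).$$
Up to phase, this is a general single-qubit unitary.

Fix $n\in\{1,2,3\}$ and regard $\mathbb R^{n+1}$ as a subspace of $\mathbb R^4$. We absorb the current value of each trainable gate into the fixed gates. Every occurrence of gate $i$ then takes the form $Q\big(v(z_i)/\|v(z_i)\|\big)$, and we differentiate at $z=0$.

- For $n=1$ the gate is $R_Z(\theta_i)$, with $z_i=\tan(\theta_i/2)$. This covers rotations about arbitrary Pauli strings, since each is a Clifford conjugate of $R_Z$.
- For $n=3$ the gate is a general single-qubit gate with three parameters.

A *query* replaces each occurrence $o$ of a trainable gate by some $Q(q_o)$ and returns the expectation value. A *shift* is a query that only changes the value of $z$.

The expectation value is a real quadratic form in each $q_o$. It therefore equals $\ell(x)$ for the *query vector*
$$x=\bigotimes_o q_o\otimes q_o ,$$
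where $\ell$ is a linear functional on the real span $\mathcal X$ of all query vectors. With $d_i=2r_i$, the cost function is
$$F(z)=\frac{\ell(\Phi_d(z))}{\prod_i(1+\|z_i\|^2)^{r_i}}. \tag{1}$$
The denominator is known and equals $1$ at the origin. Hence the derivatives of $F$ of order at most $s$ and the numbers $\ell(D_\kappa^d)$ with $\deg\kappa\le s$ determine each other linearly. The same holds in any other smooth local coordinates, such as the angles $\theta_i$. We count the value of $F$ as its derivative of order zero.

Fix a Euclidean norm on $\mathcal X^*$.

**Lemma 16.**

1. *There is $\rho>0$ such that every $\ell\in\mathcal X^*$ with $\|\ell\|\le\rho$ arises from a circuit whose observable is $Z$ on one qubit, and satisfies $|\ell(x)|\le\frac12$ for all query vectors $x$.*
2. *For any set of fewer than $N$ query vectors, some $\ell\in\mathcal X^*$ vanishes on all of them but not on every $D^d_\kappa$ with $\deg\kappa\le s$.*

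**Theorem 17.** *Let $d_i=2r_i$, and let $N$ be as in Definition 2.*

1. *There are $N$ shifts such that each derivative of $F$ of order at most $s$ is a real linear combination of the $N$ shifted values. The shifts and coefficients depend only on $n$, $s$ and the $r_i$.*
2. *Any deterministic procedure that finds these derivatives exactly, for all circuits with the given $r_i$ and from query answers alone, makes at least $N$ queries on some circuit. This holds with adaptive queries and arbitrary post-processing.*

*Proof.* Part 1 follows from Theorem 13 and (1).

For part 2, run the procedure on a circuit with $\ell=0$. Suppose it makes fewer than $N$ queries. Take the functional given by Lemma 16(2) for those queries, scale it down, and realise it by Lemma 16(1). On this second circuit the procedure receives the same answers, so it makes the same queries and gives the same output. But some derivative of order at most $s$ is now nonzero. ∎

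**Remark 18.** For $n=1$, part 1 uses only that $F$ is a trigonometric polynomial of degree at most $r_i$ in $\theta_i$. It therefore also applies to gates with equidistant frequencies, as in [3]. The lines are explicit, and the points and coefficients are found by Gaussian elimination.

### 5.2 Shot noise

Finite differences use fewer than $N$ circuits and approximate the derivatives arbitrarily well, so one may ask whether $N$ matters only for exact answers. The next theorem shows that it also governs estimation from samples.

Suppose the observable has outcomes $\pm1$. An *estimator with $M$ shots* first chooses a set of queries, which may depend on $M$. It then distributes $M$ shots among them, possibly adaptively, and outputs an estimate of each derivative of order at most $s$. Its error is the largest absolute error among these estimates.

**Theorem 19.** *There are constants $c,c',\eta>0$, depending only on $n$, $s$ and the $r_i$, such that the following hold for all large $M$.*

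1. *Some estimator with $N$ distinct queries has root-mean-square error at most $c'M^{-1/2}$ on every circuit.*
2. *Every estimator with fewer than $N$ distinct queries has, on some circuit, error at least $cM^{-1/2+\eta}$ with probability at least $1/4$.*

### 5.3 Example

Let $n=1$. The rule of Wierichs et al. [3, Section 4.1] uses $1+2\sum_ir_i$ evaluations for the value, the gradient and the diagonal of the Hessian. It uses $2(r_i+r_k)-1$ more for each pair $i<k$. The total is
$$1+2m\sum_ir_i-\binom m2 ,$$
which equals $N$ for $s=2$ by Example 14. Their rule is therefore optimal for all $m$ and all $r_i$.

Now let all $r_i=r$. There are two natural baselines for higher orders.

- *Iterated.* Iterating the one-parameter rule and reusing evaluations costs $\sum_{j\le s}\binom mj(2r)^j$.
- *Directional.* Reconstructing $F$ on each of the directions of [18], sharing only the origin, costs $1+2rs\binom{m+s-1}{s}$.

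For $m=10$ the counts are:

| $r$ | $s$ | Iterated | Directional | Optimal |
|---|---|---|---|---|
| 1 | 2 | 201 | 221 | 156 |
| 1 | 3 | 1,161 | 1,321 | 681 |
| 1 | 4 | 4,521 | 5,721 | 2,091 |
| 5 | 2 | 4,601 | 1,101 | 956 |
| 5 | 3 | 124,601 | 6,601 | 5,081 |
| 5 | 4 | 2,224,601 | 28,601 | 19,646 |

For fixed $r$ and $s$, the elements of $\Lambda$ with support of size $s$ dominate as $m$ grows. They have at most one entry above $1$, so
$$N=\big(s(2r-1)+1\big)\binom ms+O(m^{s-1}).$$
When each parameter occurs once, the optimal cost is thus asymptotically $s+1$ circuits per derivative of order $s$. The iterated two-term rule uses $2^s$.

## 6 Conclusion and further work

We have determined the least number of circuit evaluations that yields the Taylor polynomial of any order. Ordinary parameter shifts with fixed linear coefficients attain it. Our model counts distinct circuits and treats the fixed gates as unknown. It does not cover methods that couple the trainable gates to ancillas, such as Hadamard tests.

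Several questions remain.

1. **Other sets of derivatives.** Lemma 6 gives lower bounds for any set of monomials closed under division. We do not know when they are attained.
2. **Mixed gate types.** Our construction assumes that every block has the same dimension $n$. With unequal dimensions, the sets $B_{S,k}$ need not be admissible.
3. **Circuits against shots.** We have not optimised the size of the coefficients, which controls $c'$ in Theorem 19. The trade-off between this constant and the number of circuits is open, as is the best value of $\eta$.

## A Interpolation proofs

We keep the notation of Section 4.1. For $0\le t\le|e|$, let $a(t)$ be the vector whose cells are the first $t$ cells of $e$.

Let $\beta\le e$. Its *markers* are the $j$ pairs $(\beta_i,i)$, including those with $\beta_i=0$. List them in decreasing order as $\mu_1>\dots>\mu_j$. A cell $(c,i)$ of $e$ is *surplus* if $c>\beta_i$ and $(c,i)<\mu_1$. The cells of $a(T(\beta))$ are exactly the cells of $\beta$ together with the surplus cells.

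A surplus cell is not a marker, and it exceeds the marker of its own column. It therefore lies strictly between $\mu_{p+1}$ and $\mu_p$ for a unique $p\in\{1,\dots,j-1\}$, which we call its *level*. Let $\nu_p(\beta)$ be the number of surplus cells of level $p$. This defines $\nu(\beta)\in\mathbb N^{j-1}$, and
$$|\nu(\beta)|=T(\beta)-|\beta|. \tag{2}$$

**Lemma 20.** *The vector $\beta$ is determined by $|\beta|$ and $\nu(\beta)$.*

*Proof.* We may assume $\beta\ne0$. By (2) we know $T(\beta)$, and hence $\mu_1$. Suppose $\mu_1,\dots,\mu_p$ are known. List in decreasing order the pairs $(c,i)<\mu_p$ with $0\le c\le e_i$ that lie in the other $j-p$ columns. The entries before $\mu_{p+1}$ are exactly the surplus cells of level $p$. So $\mu_{p+1}$ is entry number $\nu_p(\beta)+1$. ∎

For $x,b\in\mathbb N^j$, say that $x$ is *flatter* than $b$ if $|x|=|b|$ and $\varphi_c(x)\ge\varphi_c(b)$ for all $c$. This is the usual majorisation order. The next lemma is a form of a lemma of Fulkerson and Ryser [19].

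**Lemma 21.** *Let $x$ be flatter than $b$. Suppose that $b_i\ge1$ and that at least $p+1$ entries of $b$ are at least $b_i$. If $x_l$ is one of the $p+1$ largest entries of $x$, then $x_l\ge1$ and $x-\varepsilon_l$ is flatter than $b-\varepsilon_i$.*

*Proof.* The vector $x$ has $\varphi_1(x)\ge\varphi_1(b)\ge p+1$ nonzero entries, so $x_l\ge1$.

Lowering an entry by one lowers $\varphi_c$ by one if that entry is at most $c$, and leaves $\varphi_c$ unchanged otherwise. The claim can therefore fail only if $x_l\le c<b_i$ and $\varphi_c(x)=\varphi_c(b)$ for some $c$. In that case at most $p$ entries of $x$ exceed $c$, while at least $p+1$ entries of $b$ do. This gives $\varphi_{c+1}(x)<\varphi_{c+1}(b)$, a contradiction. ∎

Introduce linear coordinates $u_0,\dots,u_{j-1}$ on $\mathbb R^j$ through the invertible Vandermonde system
$$w_i=u_0\,i^{\,j-1}+\sum_{p=1}^{j-1}u_p\,i^{\,p-1},\qquad i=1,\dots,j .$$
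For $\nu\in\mathbb N^{j-1}$, let $P_\nu$ be the point with $u_0=1$ and $u_p=\nu_p$. Its $w$-coordinates are positive integers. For $1\le p\le j-1$, put
$$F_p(\nu)=\{u:\ u_q=\nu_qu_0\text{ for all }q>p\}.$$
This subspace has dimension $p+1$, and $P_\nu\in F_1(\nu)\subseteq F_2(\nu)\subseteq\cdots$.

**Lemma 22.** *Any $p+1$ of the coordinates $w_i$ form a basis of the linear forms on $F_p(\nu)$.*

*Proof.* Suppose that $p+1$ of them vanish at $u\in F_p(\nu)$. Then the polynomial
$$\sum_{q=1}^pu_qX^{q-1}+u_0\Big(X^{j-1}+\sum_{q>p}\nu_qX^{q-1}\Big)$$
has $p+1$ positive roots. Its nonzero coefficients in degrees at least $p$ all have the same sign, so it has at most $p$ sign changes. By Descartes' rule of signs it is the zero polynomial, and so $u=0$. ∎

Write $\xi\prec\nu$ if $\xi_p<\nu_p$ at the largest index $p$ where the two vectors differ. A function $f$ *separates* $\nu$ if $f(P_\nu)\ne0$ and $f(P_\xi)=0$ for all $\xi\in\mathbb N^{j-1}$ with $\xi\prec\nu$.

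**Lemma 23.** *Let $\beta\le e$ and $\nu\le\nu(\beta)$. Then $\nu$ is separated by a linear combination of functions $w^{-x}$, where each $x$ is flatter than $\beta$ and satisfies $x\le a(T(\beta))$.*

*Proof.* Assign a linear form to each surplus cell. At level $p$, give $\nu_p$ of the cells the forms
$$u_p,\quad u_p-u_0,\quad\dots,\quad u_p-(\nu_p-1)u_0,$$
and give the remaining cells the form $u_0$. None of these forms vanishes at $P_\nu$.

Start with $b=a(T(\beta))$ and $f=w^{-b}$. Delete the surplus cells from $b$ in decreasing order. Their levels are then nondecreasing, and at the end $b=\beta$. We update $f$ so that it is always a combination of functions $w^{-x}$ with $x$ flatter than $b$ and $x\le a(T(\beta))$.

Suppose the next cell is $(c,i)$, with level $p$ and form $\psi$. At this moment $b_i=c\ge1$. The columns of $\mu_1,\dots,\mu_p$ differ from $i$, and their entries in $b$ are at least $c$. So Lemma 21 applies.

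For each term $w^{-x}$ of $f$, let $I$ be a set of positions of $p+1$ largest entries of $x$. By Lemma 22, we can write $\psi=\sum_{l\in I}\chi_lw_l$ on $F_p(\nu)$. Make the replacement
$$w^{-x}\ \longmapsto\ \sum_{l\in I}\chi_l\,w^{-(x-\varepsilon_l)} .$$
By Lemma 21, this preserves the invariant. At the points $P_\xi\in F_p(\nu)$, it multiplies the value of $f$ by $\psi(P_\xi)$.

The point $P_\nu$ lies in every $F_p(\nu)$, so the final value $f(P_\nu)$ is nonzero. Now let $\xi\prec\nu$, and let $p$ be the largest index where they differ. Then $P_\xi\in F_p(\nu)$. One step of level $p$ uses the form $u_p-\xi_pu_0$, and after that step $f(P_\xi)=0$. Each later step has some level $p'\ge p$. Since $P_\xi\in F_{p'}(\nu)$, the value stays zero. ∎

**Proof of Proposition 9.** For $t\le\sigma$, let $B_t=\{\beta\in B:|\beta|=t\}$. Let $G_t$ be the set of all $\nu$ that are separated by some element of $\operatorname{span}\{w^{-\beta}:\beta\in B_t\}$. Separating functions give a nonsingular triangular evaluation matrix. Hence evaluations at the points $P_\nu$ with $\nu\in G_t$ are independent functionals on this span, and $|G_t|\le|B_t|$.

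By Lemma 23 and admissibility, $G_t$ contains every $\nu\le\nu(\beta)$ with $\beta\in B_t$. By Lemma 20, the vectors $\nu(\beta)$ alone already give $|B_t|$ elements. Therefore
$$G_t=\{\nu(\beta):\beta\in B_t\}.$$
This set is closed under decreasing entries, and the functions $w^{-\beta}$ with $\beta\in B_t$ are independent on its points. Put
$$G=\bigcup_{t\le\sigma}G_t,\qquad\Gamma=\{P_\nu:\nu\in G\}=\{P_{\nu(\beta)}:\beta\in B\}.$$
This proves (1).

A homogeneous polynomial of degree $\tau$ in $w$, evaluated at $P_\nu$, is a polynomial of degree at most $\tau$ in $\nu$. It is therefore a combination of the Newton polynomials $\prod_p\binom{\nu_p}{\xi_p}$ with $|\xi|\le\tau$. Since $G$ is closed under decreasing entries, those with $\xi\notin G$ vanish on $G$. Thus $h(\tau)\le\#\{\nu\in G:|\nu|\le\tau\}$, and
$$\sum_{\tau=0}^{|e|-\sigma-1}h(\tau)\le\sum_{\nu\in G}\max\big(0,\ |e|-\sigma-|\nu|\big). \tag{3}$$

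Suppose that $\nu=\nu(\beta)$, with $\beta\in B_t$, contributes a positive term to (3). By equation (2), $T(\beta)=t+|\nu|\le\sigma+|\nu|<|e|$. Put
$$\delta=a(\sigma+|\nu|)-a(T(\beta))\ge0,$$
and multiply the function from Lemma 23 by $w^{-\delta}$. The product still separates $\nu$. Its exponents $x+\delta$ satisfy $x+\delta\le e$ and $|x+\delta|=\sigma$, so they lie in $B_\sigma$ by admissibility. Hence $\nu\in G_\sigma$.

So only the vectors $\nu(\beta')$ with $\beta'\in B_\sigma$ contribute to (3). By equation (2), each contributes $|e|-T(\beta')$. This proves the second property. ∎

## B Circuit proofs

**Proof of Lemma 16.** For part 1, let each occurrence of a trainable gate act on one half of its own Bell pair. Applying $I$, $-\mathrm iZ$, $-\mathrm iX$ and $-\mathrm iY$ to one half of a Bell pair gives an orthonormal basis. In the product of these bases, the output state has coordinate vector $\omega=\bigotimes_oq_o$.

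Up to the order of the legs, the query vector is $\omega\otimes\omega$. Hence $\ell(x)=\omega^{\mathsf T}H\omega$ for a real symmetric matrix $H$, which can be chosen to depend linearly on $\ell$. Choose $\rho$ so that $\|\ell\|\le\rho$ implies $\|H\|\le\frac12$. Append a fixed unitary that acts as
$$|\omega\rangle|0\rangle\mapsto\sqrt{\tfrac{I+H}2}\,|\omega\rangle|0\rangle+\sqrt{\tfrac{I-H}2}\,|\omega\rangle|1\rangle,$$
and measure $Z$ on the last qubit. The expectation value is $\ell(x)$.

For part 2, note that each $D^d_\kappa$ is a real combination of vectors $\Phi_d(z)$ with real $z$, so it lies in $\mathcal X$. Projecting each leg from $\mathbb R^4$ to $\mathbb R^{n+1}$ fixes $D^d_\kappa$ and sends query vectors to product vectors. By Theorem 7, some $D^d_\kappa$ with $\deg\kappa\le s$ lies outside the span of the given query vectors. Choose $\ell$ to vanish on that span but not on $D^d_\kappa$. ∎

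**Proof of Theorem 19.** For part 1, spend $\lfloor M/N\rfloor$ shots on each shift of Theorem 17 and insert the sample means into the rule. Each estimate is unbiased and has variance $O(1/M)$, uniformly over circuits.

For part 2, let $|\ell|_s$ be the largest absolute value of a derivative of (1) of order at most $s$ at the origin. By repeating queries if necessary, we may describe the estimator's choice by a tuple $\mathbf x$ of $N-1$ query vectors. For $\delta>0$, define
$$\Omega(\delta)=\inf_{\mathbf x}\ \max\big\{|\ell|_s:\ \|\ell\|\le\rho,\ |\ell(x_k)|\le\delta\text{ for all }k\big\}.$$

We claim that $\Omega(\delta)/\delta\to\infty$ as $\delta\to0$. Otherwise there are a constant $A>0$, a sequence $\delta_t\to0$ and tuples $\mathbf x^{(t)}$ for which the maximum is at most $A\delta_t$. The query vectors form a compact set, so we may assume that $\mathbf x^{(t)}\to\mathbf x$. By Lemma 16(2), some $\ell_0$ vanishes on $\mathbf x$ and has $|\ell_0|_s=1$. For large $t$, the functional $2A\delta_t\ell_0$ satisfies the constraints for $\mathbf x^{(t)}$. Its value $2A\delta_t$ exceeds the maximum, which is a contradiction.

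The function $\Omega$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function that is positive for small $\delta>0$ is asymptotic to $c_0\delta^{\,b}$, for some $c_0>0$ and rational $b$ [20]. The claim forces $b<1$.

We finish with Le Cam's two-point method [21]. Put $\delta=1/(4\sqrt M)$. For the estimator's queries, choose $\ell$ satisfying the constraints with $|\ell|_s\ge\Omega(\delta)$. Realise $\ell$ and $-\ell$ by circuits as in Lemma 16(1).

Each shot has means $u$ and $-u$ on the two circuits, where $|u|\le\delta\le\frac14$. The relative entropy of one shot is
$$u\log\frac{1+u}{1-u}\le4\delta^2 .$$
By the chain rule, the two transcripts have relative entropy at most $4M\delta^2=\frac14$. By Pinsker's inequality, their total variation distance is less than $\frac12$.

Some derivative differs between the two circuits by at least $2\Omega(\delta)$. On one of the circuits, the error is therefore at least $\Omega(\delta)$ with probability at least $\frac14$. For large $M$ we have $\Omega(\delta)\ge cM^{-b/2}$, so the theorem holds with $\eta=(1-b)/2$. ∎
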